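# A Square-Root Law for the Worst-Case Prior Sensitivity of Variable Selection via Generalized Bayesian Information Criterion

Claude

*Autonomous unpublished manuscript*

We study variable selection by the generalized Bayesian information criterion (GBIC) in a normal linear model with $N$ observations and $p<N$ candidate variables. The prior is natural conjugate, with covariance $\kappa\sigma^2I$ and $\nu_0$ degrees of freedom. Call a model *decisive* if it beats every other subset by more than a fixed margin $\Delta$. We ask how many models can be decisive for one data set, as $\kappa$ ranges over a fixed interval whose endpoints have ratio $\Lambda$. We prove that this number is at most

$$\left\lceil \frac{\operatorname{arccosh}\sqrt\Lambda}{\operatorname{arccosh}\exp\{\Delta/(\nu_0+N+p)\}}\right\rceil ,$$

and that the same expression with $p$ deleted is attained whenever $p$ exceeds it. The worst case is thus asymptotic to $\sqrt{N/(2\Delta)}\,\operatorname{arccosh}\sqrt\Lambda$ when $\sqrt N\ll p\ll N$. For bounded regressors and $p=o(N/\log N)$, the sharp constant is the value of a variational problem, which we solve for $\Lambda\le24$. The order $\sqrt N$ is reached with at most $\log_2N$ bounded regressors. For bounded, well-conditioned designs with $\log N\le p=o(N/\log N)$, the worst case has order $\sqrt{p\log N}$. These results also hold for exact Bayes factors.

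**Keywords** Variable selection; Natural conjugate prior; Generalized Bayesian information criterion; Prior sensitivity.
**Mathematics Subject Classification** Primary 62J05; Secondary 62F15, 62F35.
**Running title** Prior sensitivity of GBIC.

## 1 Introduction

Bayesian criteria for variable selection compare candidate models through their marginal likelihoods. BIC (Schwarz, 1978) approximates the marginal likelihood without using the prior. GBIC (Konishi et al., 2004) keeps the prior density and the determinant of the posterior information. Kabe and Kanazawa (2014) worked out GBIC for linear regression with natural conjugate priors and studied its consistency. They also found that it performs well in small samples when the prior covariance is $\kappa\sigma^2I$ with $\kappa=1$ or $\kappa=100$. However, the analyst must now choose $\kappa$, and the selected model may depend on that choice.

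Some features of this dependence are well understood. As $\kappa\to\infty$ the smallest model is selected (Bartlett, 1957; Liang et al., 2008). For a normal mean with known variance and a $z$-statistic with $|z|>1$, Lovric (2025) located the unique prior scale at which the Bayes factor crosses one. Under a zero-mean $g$-prior, models of equal size are ranked by their residual sums of squares (see George and Foster, 2000), so at most $p+1$ models can be strict winners. Under the covariance $\kappa\sigma^2I$, the ranking within one size also depends on $\kappa$.

Other work computes the sensitivity curve for a given data set (Bartoš et al., 2026; Hu and McEwen, 2026). Som et al. (2014) and Mulder et al. (2017) describe how large coefficients distort Bayes factors under conjugate priors, and our constructions exploit this effect. In optimization, Gärtner et al. (2012) and Mairal and Yu (2012) showed that the regularization paths of support vector machines and of the lasso can have exponentially many pieces. However, a count of pieces includes near ties, and a near tie would not be reported as evidence for a model.

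Hence we ask the following question. **With the data fixed, how many different models can be selected with strong evidence by choosing $\kappa$ in a given range?** We know of no earlier answer. Bounding the derivative of the criterion gives a bound of order $N$. We show that the true order is $\sqrt N$ when there are enough candidate variables, and we determine how the answer depends on the design.

- For arbitrary designs, Theorem 3.1 gives finite-sample upper and lower bounds. They agree asymptotically when $\sqrt N\ll p\ll N$, and in some finite cases they agree exactly.
- For bounded regressors, as assumed by Kabe and Kanazawa (2014), and $p=o(N/\log N)$, Theorem 3.2 identifies the sharp constant. Theorem 3.3 reaches the order $\sqrt N$ with logarithmically many regressors.
- For bounded, well-conditioned designs with $\log N\le p=o(N/\log N)$, Theorem 3.4 shows that the order is $\sqrt{p\log N}$.

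Section 2 expresses the selection as a minimum of concave functions and attaches a length to that minimum. Section 3 proves the theorems, Section 4 gives numerical values, and Section 5 discusses the scope of the results. Three calculations are placed in the appendices.

## 2 GBIC as a Function of the Prior Scale

Let $y$ be an $N\times1$ response and $X$ an $N\times p$ matrix of full column rank, where $2\le p<N$. A model is a subset $R$ of the columns. With $K=|R|$, it specifies

$$y=X_R\beta+\varepsilon,\quad \varepsilon\sim\mathcal N(0,\sigma^2I_N),\quad \beta\mid\sigma^{-2}\sim\mathcal N(0,\kappa\sigma^2I_K),\quad \sigma^{-2}\sim\mathcal G(\nu_0/2,\lambda_0/2),$$

where $\nu_0,\lambda_0>0$. Put $u=1/\kappa$, $\nu=\nu_0+N$ and

$$\lambda_R(u)=\lambda_0+\min_b\{\|y-X_Rb\|^2+u\|b\|^2\}.\tag{2.1}$$

Up to a constant that depends on neither $R$ nor $u$, the GBIC of Kabe and Kanazawa (2014, Eq. (2.17)) equals

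$$F_R(u)=\nu\log\lambda_R(u)+\log|I+X_R'X_R/u|+\omega_K,\qquad \omega_K=\log\Big(1+\frac K{\nu-2}\Big).\tag{2.2}$$

Appendix A verifies this identity. With $\omega_K$ replaced by zero, (2.2) is the usual formula for minus twice the exact log marginal likelihood. We use only that $\omega_0=0$ and $0\le\omega_{K+1}-\omega_K\le1/(\nu-2)$, so all results apply to Bayes factors as well.

### 2.1 Decisive Models and Their Envelope

Fix $\Delta>0$ and $0<u_-<u_+$, and put $\Lambda=u_+/u_-$. A model $R$ is *decisive at $u$* if

$$F_{R'}(u)>F_R(u)+\Delta\quad\text{for all }R'\ne R.$$

The value $\Delta=10$ corresponds to very strong evidence on the scale of Kass and Raftery (1995). Let $W=W(X,y)$ be the number of models that are decisive at some $u\in[u_-,u_+]$. Unspecified constants may depend on $u_-,u_+,\Delta$ and $\nu_0$.

Put $n=\nu+p$. If $\mu_1,\dots,\mu_K$ are the eigenvalues of $X_R'X_R$, then

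$$G_R(u):=u^{p/n}e^{F_R(u)/n}=e^{\omega_K/n}\Big\{\lambda_R(u)^\nu\,u^{p-K}\prod_{i=1}^K(u+\mu_i)\Big\}^{1/n}.\tag{2.3}$$

By (2.1), $\lambda_R$ is a minimum of affine functions and hence concave. Thus $G_R$ is a multiple of a weighted geometric mean of positive concave functions, with weights summing to one. It follows that $G_R$ and the *envelope* $G=\min_RG_R$ are positive and concave on $(0,\infty)$.

For any positive concave function $f$ on $(0,\infty)$, let $\ell_u$ be its right tangent line at $u$. For $u\le v$ define $d_f(u,v)\ge0$ by

$$\cosh^2d_f(u,v)=\frac{\ell_u(v)\,\ell_v(u)}{f(u)\,f(v)}.\tag{2.4}$$

This quantity is unchanged when $f$ is multiplied by a constant.

**Lemma 2.1.** *Let $f$ be positive and concave on $(0,\infty)$.*

(i) *If $u\le v\le w$, then $d_f(u,w)\ge d_f(u,v)+d_f(v,w)$.*

(ii) *$d_f(u,v)\le\operatorname{arccosh}\sqrt{v/u}$.*

(iii) *If $f$ is twice continuously differentiable, the sum of $d_f$ over the cells of a partition of $[u_-,u_+]$ tends to $\int_{u_-}^{u_+}\sqrt{-f''/f}\,du$ as the mesh tends to zero.*

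The proof is in Appendix B. Part (i) is an algebraic form of the classical superadditivity of distances between nested geodesics in the hyperbolic plane. Integrals of the square root of a curvature also govern the polygonal approximation of convex curves (McClure and Vitale, 1975).

For $s>0$ write $\delta_s=\operatorname{arccosh}e^{\Delta/s}$. Since $\cosh x\le e^{x^2/2}$, we have $\delta_s\ge\sqrt{2\Delta/s}$. Taylor expansion gives $\delta_s=\sqrt{2\Delta/s}\,\{1+O(1/s)\}$.

**Lemma 2.2.** *If $m\ge2$ different models are decisive at points of $[v,v']$, then $(m-1)\delta_n<d_G(v,v')$.*

*Proof.* Let $R_i$ be decisive at $u_i$, where $u_1<\dots<u_m$. Near $u_i$ we have $G=G_{R_i}$, so the tangent $\ell_{u_i}$ of $G$ lies above the concave function $G_{R_i}$. For $j\ne i$ this gives

$$\ell_{u_i}(u_j)\ge G_{R_i}(u_j)>e^{\Delta/n}G(u_j).$$

Hence $d_G(u_i,u_{i+1})>\delta_n$. Summing over $i$ and using Lemma 2.1(i) proves the claim. □

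### 2.2 Conventions for the Constructions

The lower bounds use three elementary facts.

**(a)** Adding a column $x$ to $R$ multiplies the determinant in (2.2) by $1+x'(uI+X_RX_R')^{-1}x$. This factor lies between $1+\operatorname{dist}^2(x,\operatorname{span}X_R)/u$ and $1+\|x\|^2/u$.

**(b)** A lower bound on $W$ consists of finitely many strict inequalities, which are continuous in $(X,y,\lambda_0)$. Multiplying $y$ by $\Gamma$ has the same effect on them as dividing $\lambda_0$ by $\Gamma^2$. We therefore take $\lambda_0=0$ in all constructions, and recover the given $\lambda_0$ by taking $\Gamma$ large. Likewise, a rank-deficient $X$ can be perturbed to have full rank.

**(c)** The real Fourier basis of $\mathbb R^N$ has entries of absolute value at most $\sqrt{2/N}$. The vectors denoted $e_j$, $g_k$, $h$ and $h_k$ below are distinct members of this orthonormal basis.

## 3 Number of Decisive Models

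### 3.1 Arbitrary Designs

Let $W^*(N,p)$ be the maximum of $W$ over all data sets, and put $A=\operatorname{arccosh}\sqrt\Lambda$.

**Theorem 3.1.** *For all $2\le p<N$,*

$$\min\Big\{p-1,\ \Big\lceil\frac A{\delta_\nu}\Big\rceil\Big\}\le W^*(N,p)\le\Big\lceil\frac A{\delta_{\nu+p}}\Big\rceil.\tag{3.1}$$

*In particular, if $p\ge2+A\sqrt{\nu/(2\Delta)}$, then*

$$W^*(N,p)=\sqrt{\frac N{2\Delta}}\;\operatorname{arccosh}\sqrt\Lambda+O\Big(1+\frac p{\sqrt N}\Big).\tag{3.2}$$

*Proof.* (i) *Upper bound.* If $W\ge2$, Lemmas 2.2 and 2.1(ii) give $(W-1)\delta_{\nu+p}<A$. If $W\le1$, there is nothing to prove.

(ii) *Extremal lines.* Let $m$ be the left side of (3.1). Since $(m-1)\delta_\nu<A$, we can choose $0<\xi_1<\dots<\xi_m<A$ with all gaps larger than $\delta_\nu$. Define

$$L_j(u)=\frac u{u_-}\sinh(A-\xi_j)+\cosh A\,\sinh\xi_j,\qquad u_i=u_-\frac{\cosh A\,\cosh\xi_i}{\cosh(A-\xi_i)}.$$

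Then $u_i\in(u_-,u_+)$, because $\cosh^2A=\Lambda$. The addition formulas give

$$L_j(u_i)=\frac{\cosh A\,\sinh A}{\cosh(A-\xi_i)}\cosh(\xi_i-\xi_j).$$

Consequently

$$\nu\log L_j(u_i)-\nu\log L_i(u_i)>\Delta\qquad(j\ne i).\tag{3.3}$$

(iii) *A data set realizing the lines.* Write $L_j(u)=b_j(u+v_j)$, where $b_j,v_j>0$. For a large number $t$, put

$$y=t(h+e_0),\qquad x_0=te_0,\qquad x_j=(tb_j^\nu)^{1/2}(th+\sqrt{v_j}\,e_j)\quad(1\le j\le m),$$

and $x_j=te_j$ for $m<j\le p-1$. This uses $p+1\le N$ basis vectors. For $R_j=\{x_0,x_j\}$ with $1\le j\le m$, as $t\to\infty$,

$$\lambda_{R_j}(u)=\frac{ut^2}{u+t^2}+\min_c\Big\{t^2(1-c)^2+c^2\Big(v_j+\frac u{tb_j^\nu}\Big)\Big\}\longrightarrow u+v_j.$$

The two columns are orthogonal, so

$$F_{R_j}(u)=5\log t+\nu\log L_j(u)-2\log u+\omega_2+o(1).\tag{3.4}$$

A model containing no $R_j$ has $\lambda_R\ge t^2$, so $F_R\ge2\nu\log t>6\log t$. A model strictly containing some $R_j$ has $\lambda_R\ge u+o(1)$. It also has an extra column whose squared distance from the other columns is at least a constant times $t$. By (a), it satisfies $F_R\ge6\log t-O(1)$.

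Thus (3.3) and (3.4) show that, for large $t$, each $R_i$ is decisive at $u_i$. This proves (3.1). The expansion of $\delta_s$ then gives (3.2). □

**Remark 3.1.** The upper bound uses only the concavity of (2.3). It therefore also holds for priors $\mathcal N(b_R,\kappa\sigma^2B_R)$, with any means $b_R$, positive definite matrices $B_R$ and positive prior model probabilities that do not depend on $\kappa$.

**Remark 3.2.** Heavier prior tails remove $N$ from the bound. Suppose that, given $\sigma$, the coefficients are multivariate $t$ with $q$ degrees of freedom and scale matrix $\kappa\sigma^2I_K$. This is a marginal of the corresponding $p$-variate distribution. Integrating over all $p$ coordinates shows that each marginal likelihood has the form

$$m_R(\kappa)=\kappa^{q/2}\int_{[0,\infty)}(\kappa+v)^{-(q+p)/2}\,\pi_R(dv)$$

for a positive measure $\pi_R$. By the reverse Minkowski inequality, $(\kappa^{-q/2}m_R)^{-2/(q+p)}$ is concave in $\kappa$. The proof of Lemma 2.2 then gives $W\le\lceil A/\delta_{q+p}\rceil$ for the criterion $-2\log m_R$, whatever the sample size.

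### 3.2 Bounded Designs

The data sets in Theorem 3.1 have very long columns. We now consider sequences of data sets indexed by $N$, under the following assumptions.

**Assumption 3.1.** *The entries of $X$ are bounded by a constant that does not depend on $N$.*

**Assumption 3.2.** *$p\log N/N\to0$.*

Let $\mathcal F$ be the class of functions

$$f(u)=\int_{[0,1]}\frac u{w+(1-w)u}\,\pi(dw),\tag{3.5}$$

where $\pi$ is a probability measure. These are the complete Bernstein functions with $f(1)=1$ (see Schilling et al., 2012). Define

$$B(\Lambda)=\sup_{f\in\mathcal F}\int_{u_-}^{u_+}\sqrt{-f''(u)/f(u)}\,du.$$

The supremum depends only on $\Lambda$, since $\mathcal F$ is closed under $f\mapsto f(c\,\cdot)/f(c)$.

**Theorem 3.2.**

(i) *Under Assumptions 3.1 and 3.2, $\limsup W/\sqrt{N/(2\Delta)}\le B(\Lambda)$.*

(ii) *For every $B'<B(\Lambda)$ there is a sequence satisfying Assumption 3.1, with $p=O(\sqrt N)$, for which $\liminf W/\sqrt{N/(2\Delta)}\ge B'$. The bound on its entries may depend on $B'$.*

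(iii) *For all $\Lambda>1$ we have $\frac12\log\Lambda\le B(\Lambda)\le\operatorname{arccosh}\sqrt\Lambda$. For $1<\Lambda\le24$,*

$$B(\Lambda)=2\sqrt2\,\arcsin\frac{\sqrt\Lambda-1}{\sqrt\Lambda+1}.\tag{3.6}$$

*Proof.* (i) Let $f_N$ be the function (2.1) for the full model, and let RSS be its least squares residual sum of squares. Let $\mu_i$ be the eigenvalues of $X'X$, and let $c_i$ be the least squares coefficients in an orthonormal eigenbasis. Then

$$f_N(u)=\lambda_0+\mathrm{RSS}+\sum_ic_i^2\frac{\mu_iu}{\mu_i+u},\tag{3.7}$$

so $f_N/f_N(1)\in\mathcal F$. Every model has $\lambda_R\ge f_N$. By (a), the log determinant of the full model is $O(p\log N)$. Hence, locally uniformly in $u>0$,

$$G(u)=f_N(u)^{\nu/n}u^{p/n}\exp\{O(p\log N/N)\}.\tag{3.8}$$

Take a subsequence that attains the upper limit. By weak compactness of the measures in (3.5), we may assume that $f_N/f_N(1)$ converges pointwise to some $f\in\mathcal F$. Then (3.8) gives $G/f_N(1)^{\nu/n}\to f$ pointwise.

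The right derivatives also converge, because they lie between chord slopes and $f$ is differentiable. Thus $d_G(v,v')\to d_f(v,v')$ for fixed $v<v'$. For a fixed partition $u_-=v_0<\dots<v_J=u_+$, Lemma 2.2 gives

$$W\le J+\sqrt{\frac n{2\Delta}}\sum_{j=1}^Jd_G(v_{j-1},v_j).$$

Let $N\to\infty$, noting that $n/N\to1$. Then let the mesh tend to zero and apply Lemma 2.1(iii).

(ii) Finitely supported measures on $(0,1)$ are weakly dense among the measures in (3.5). Weak convergence implies locally uniform convergence of $f$ and $f''$. We can therefore fix $\Delta'>\Delta$ and

$$f(u)=\sum_{k=1}^rc_k^2\frac{\mu_ku}{\mu_k+u},\qquad c_k,\mu_k>0,$$

such that $\sqrt{\Delta/\Delta'}\int_{u_-}^{u_+}\sqrt{-f''/f}\,du>B'$.

Choose as many points $u_1<\dots<u_m$ in $[u_-,u_+]$ as possible with $\int_{u_i}^{u_{i+1}}\sqrt{-f''/f}\,du=\sqrt{2\Delta'/\nu}$. Then $m=O(\sqrt N)$, and $m\ge B'\sqrt{N/(2\Delta)}$ for large $N$. It suffices to make a different model decisive at each $u_i$.

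For $b\in\mathbb R^r$ put

$$Q(b,u)=\sum_k\mu_k(c_k-b_k)^2+u\|b\|^2,\qquad b^{(i)}_k=\frac{\mu_kc_k}{\mu_k+u_i},\qquad\|b\|_i^2=\sum_k(\mu_k+u_i)b_k^2.$$

Then $Q(b,u_i)=f(u_i)+\|b-b^{(i)}\|_i^2$, and $Q(b^{(j)},\cdot)$ is the tangent to $f$ at $u_j$. The height of this tangent at $u_i$ increases as $u_j$ moves away from $u_i$. Taylor expansion for $j=i\pm1$ therefore gives, uniformly in $j\ne i$,

$$\|b^{(j)}-b^{(i)}\|_i^2\ge f(u_i)\{\Delta'-o(1)\}/\nu.\tag{3.9}$$

For a large constant $M$, define $r+m$ columns and a response by

$$x_k=\sqrt{\mu_k}\,g_k+Mh_k,\qquad z_j=\sqrt{MN}\Big(M^2e_0-M\sum_kb_k^{(j)}h_k\Big)+M^{1/4}e_j,$$

$$y=\sum_k\sqrt{\mu_k}\,c_kg_k+M^2e_0.$$

By (c), the entries of the columns are bounded in $N$. In the rest of this proof, implied constants do not depend on $M$.

Let $R_j=\{x_1,\dots,x_r,z_j\}$. Writing the coefficient of $z_j$ as $t/\sqrt{MN}$, we have

$$\lambda_{R_j}(u)=\min_{b,t}\Big\{Q(b,u)+M^2\|b-tb^{(j)}\|^2+M^4(1-t)^2+\frac{(u+\sqrt M)t^2}{MN}\Big\}.$$

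The choice $b=b^{(i)}$, $t=1$ shows that $\nu\log\lambda_{R_i}(u_i)\le\nu\log f(u_i)+O(M^{-1/2})$. By (a), the log determinants of $R_1,\dots,R_m$ differ by $O(M^{-2})$. We compare $R_i$ with its rivals at $u_i$.

*The model $R_j$ with $j\ne i$.* Apply the Cauchy–Schwarz inequality to

$$\|b^{(j)}-b^{(i)}\|_i\le\|b-b^{(i)}\|_i+\|b-tb^{(j)}\|_i+|1-t|\,\|b^{(j)}\|_i.$$

This gives $\lambda_{R_j}(u_i)\ge f(u_i)+\{1-O(M^{-2})\}\|b^{(j)}-b^{(i)}\|_i^2$. By (3.9), $R_j$ loses by at least $\Delta'-O(M^{-1/2})-o(1)$.

*A model with all $x_k$ and at least two $z_j$.* It has $\lambda_R\ge f$. By (a), it loses by at least $\log(1+\sqrt M/u_i)-O(M^{-1/2})$.

*A model omitting some $x_k$, or all $z_j$.* Here $\lambda_R(u_i)-f(u_i)$ is bounded away from zero. This costs a positive multiple of $N$, whereas the log determinant of $R_i$ is $O(\log(MN))$.

Taking first $M$ and then $N$ large makes every $R_i$ decisive at $u_i$.

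(iii) See Appendix C. □

The last construction uses one column for each decisive model. If the sharp constant is not required, far fewer columns suffice.

**Theorem 3.3.** *There is $c>0$ such that, for every large $N$, some data set with $p\le\log_2N$ and all entries of $X$ in $[-3,3]$ has $W\ge c\sqrt N$.*

*Proof.* Let $\eta\in(0,1/2)$ be a small constant, and let $k$ be the largest integer with $4^k\le\eta N$. With $a_j=2^{-j/2}$ for $1\le j\le k$, take

$$x_0=e_0+h,\qquad x_j^-=\sqrt N\,e_j,\qquad x_j^+=\sqrt N(e_j+a_jh),\qquad y=\sum_ja_je_j+\alpha e_0+\alpha'h.$$

There are $2k+1\le\log_2N$ columns, with entries less than $3$ in absolute value. Choose $\alpha>0$ and $\alpha'$ so that $\theta(u)=\alpha'-\alpha/(1+u)$ increases from $0$ to $1$ on $[u_-,u_+]$. The coordinate $e_0$ and the penalty on the coefficient of $x_0$ show that every model satisfies

$$\lambda_R(u)\ge f(u):=\min_b\{(\alpha-b)^2+ub^2\}=\frac{\alpha^2u}{1+u}.$$

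For $T\subseteq\{1,\dots,k\}$, let $R_T$ consist of $x_0$, the $x_j^+$ with $j\in T$, and the $x_j^-$ with $j\notin T$. Put $s_T=\sum_{j\in T}2^{-j}\in[0,1)$. The vector $h-\sum_{j\in T}a_je_j$ has squared norm $1+s_T$ and is orthogonal to all columns of $R_T$ except $x_0$. Hence

$$\lambda_{R_T}(u)\ge\min_b\Big\{(\alpha-b)^2+ub^2+\frac{(\alpha'-b-s_T)^2}{1+s_T}\Big\}\ge f(u)+\frac{(\theta(u)-s_T)^2}3.\tag{3.10}$$

By (a) and $\sum_ja_j^2\le1$, each $R_T$ has log determinant $k\log(N/u)+O(1)$.

Fix $T$, and take $u$ with $\theta(u)=s_T$. Giving $x_0$ the coefficient $\alpha/(1+u)$ and the other columns the coefficients $a_j/\sqrt N$ shows that $\lambda_{R_T}\le f+u/N$. Therefore

$$F_{R_T}\le\nu\log f+k\log(N/u)+O(1).$$

There are three kinds of rival. In the following bounds, $c_1>0$ and the implied constants do not depend on $\eta$.

- A model $R_{T'}$ with $T'\ne T$ has $|s_{T'}-s_T|\ge2^{-k}$. By (3.10), it loses by at least $c_1/\eta-O(1)$.
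- A model omitting $x_0$, or both members of a pair, has $\lambda_R\ge f+c_12^{-k}$. It loses by at least a positive multiple of $\sqrt N$, less $O(\log^2N)$.
- Any other rival contains some $R_{T'}$ and both members of some pair $j$. Adding that pair first in (a) shows that its determinant is at least $(N/u)^{k+1}a_j^2$. It loses by at least $\frac12\log N-O(1)$.

For small $\eta$ and large $N$, all $2^k>\frac12\sqrt{\eta N}$ models $R_T$ are therefore decisive. Full rank is obtained from (b). □

### 3.3 Well-Conditioned Designs

The preceding designs have directions in which the information does not grow with $N$. The next theorem shows that, under Assumptions 3.1 and 3.2, such directions are needed for the order $\sqrt N$. Let $\mu_{\min}$ be the smallest eigenvalue of $X'X$.

**Theorem 3.4.**

(i) *Under Assumption 3.1, uniformly in $y$,*

$$W=O\Big(\sqrt{p\log N+N/\mu_{\min}}\Big).$$

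*In particular, $W=O(\sqrt{p\log N})$ if $\mu_{\min}/N$ is bounded away from zero.*

(ii) *There is $c>0$ with the following property. If $\log N\le p=o(N/\log N)$, then for every large $N$ some data set has all entries of $X$ in $[-2,2]$, all eigenvalues of $X'X/N$ in $[\frac12,1]$, and $W\ge c\sqrt{p\log N}$.*

*Proof.* (i) Put $\epsilon=p\log N/N+1/\mu_{\min}$. If $\epsilon\ge1$, Theorem 3.1 gives the claim. Suppose that $\epsilon<1$, and work on $[u_-/2,2u_+]$.

By (3.7), $f_N$ is within a factor $1+u/\mu_{\min}$ of the affine function $\lambda_0+\mathrm{RSS}+u\sum_ic_i^2$. Also, $u/f_N(u)$ varies by a factor of at most $4\Lambda$. Since (3.8) needs only Assumption 3.1, we may rescale $G$ so that

$$G=Le^{O(\epsilon)}=L+O(\epsilon),$$

where $L$ is affine with nonnegative coefficients and $L(u_-)=1$.

For $v\in\{u_-,u_+\}$, the right derivative of $G$ at $v$ lies between its chord slopes on $[v,2v]$ and $[v/2,v]$. It thus equals $L'+O(\epsilon)$. Both tangents in (2.4) are therefore $L+O(\epsilon)$, and $\cosh^2d_G(u_-,u_+)=1+O(\epsilon)$. Lemma 2.2 gives $W\le1+O(\sqrt{n\epsilon})$, as required.

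(ii) Put $k=\lceil\sqrt{p/\log N}\rceil$ and $m=\lfloor c_0\sqrt{p\log N}\rfloor$, where $c_0<1/4$ is a small constant. Then $km\le p-1$ for large $N$.

Take one column $x_0=\sqrt Ne_0$ and $m$ blocks of $k$ columns. Each block $X_i$ uses its own $k$ basis vectors $e_a$. If $\bar e$ is their mean, its columns are $\sqrt N\{e_a-(1-2^{-1/2})\bar e\}$, so that

$$X_i'X_i=N\{I-\mathbf 1\mathbf 1'/(2k)\}.$$

Fill the design up to $p$ columns with further basis vectors multiplied by $\sqrt N$. The bounds on the entries and eigenvalues hold.

Fix $u^*$ and $\eta\in(0,1/2]$ with $u_-<u^*<(1+\eta)u^*<u_+$. For real $i$, put $\tau_i=\frac12u^*(1+\eta i/m)\log N$. Let $y=Ne_0+\sum_{i=1}^my_i$, where $y_i\in\operatorname{span}X_i$ and $X_i'y_i=\sqrt{N\tau_i}\,\mathbf 1$.

Write $\mathcal L=\log(1+N/u)$. Consider a model made of $x_0$ and $a_i$ columns of block $i$, for each $i$. Direct calculation gives

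$$\lambda_R=\frac{N^2u}{N+u}+\sum_i\tau_i\{2k-\psi(a_i)\},\qquad\psi(a)=\frac a{1+u/N-a/(2k)},\tag{3.11}$$

$$\log|I+X_R'X_R/u|=\mathcal L+\sum_i\Big\{a_i\mathcal L+\log\Big(1-\frac{a_i/(2k)}{1+u/N}\Big)\Big\}.\tag{3.12}$$

In particular, $\lambda_R=Nu\{1+o(1)\}$ uniformly. Only rivals of this form need to be considered. Indeed, omitting $x_0$ makes $\lambda_R\ge N^2$ and costs a positive multiple of $N\log N$. Including a filler column leaves $\lambda_R$ unchanged and costs at least $\mathcal L$.

For $1\le j<m$, let $R_j$ consist of $x_0$ and all blocks $i>j$. Uniformly in $j$ and $u\in[u_-,u_+]$,

$$\frac{\nu\tau_{j+1/2}\psi(k)}{k\mathcal L\lambda_{R_j}}=\{1+o(1)\}\frac{u^*\{1+\eta(j+1/2)/m\}}u.$$

By continuity, the left side equals one at some $u\in(u_-,u_+)$. We show that $R_j$ is decisive there.

Let $R$ be a rival, and let $\xi_i$ be the fraction of block $i$ on which it differs from $R_j$. Put

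$$S=\sum_i\xi_i,\qquad z=\frac{\lambda_R}{\lambda_{R_j}}-1,\qquad H=\nu z+\mathcal L(|R|-|R_j|).$$

Also put $\rho_i=\tau_i/\tau_{j+1/2}\ge2/3$ and $\phi(x)=\psi(kx)/\psi(k)$. Block $i$ contributes to $H$ the change in $k\mathcal L\{x-\rho_i\phi(x)\}$, where $x=a_i/k$. We have

$$x-\rho_i\phi(x)=(1-\rho_i)x+\rho_i\frac{x(1-x)}{2+2u/N-x}.$$

In $R_j$, the value of $x$ is $0$ when $\rho_i<1$ and $1$ when $\rho_i>1$. Hence, for large $N$,

$$H\ge k\mathcal L\sum_i\xi_i\Big\{\frac{\eta\,|i-j-\frac12|}{2m}+\frac{1-\xi_i}4\Big\}.\tag{3.13}$$

A function on the real line with values in $[0,1]$ and integral $S$ has first absolute moment at least $S^2/4$. Applied to the step function equal to $\xi_i$ on $[i-j-1,i-j)$, this gives $H\ge k\mathcal L\eta S^2/(8m)$.

Since $0\le\psi'\le4$ on $[0,k]$, (3.11) gives $|z|=O(kS\log N/N)$. Therefore

$$\nu z^2/H=O(km\log N/N)=o(1).$$

The last logarithms in (3.12) change by at most $S$ in total, and so does $\omega_K$. Using $\log(1+z)\ge z-z^2$ for $|z|\le1/2$, we obtain from (3.13)

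$$F_R-F_{R_j}\ge\frac H2-2S\ge\sum_i\Big\{\Big(\frac{k\mathcal L\eta}{8m}-2\Big)\xi_i+\frac{k\mathcal L}8\,\xi_i(1-\xi_i)\Big\}.$$

Choose $c_0$ so small that $k\mathcal L\eta/(8m)\ge2\Delta+3$ for large $N$. If some $\xi_i\ge1/2$, the sum exceeds $\Delta$. Otherwise some $\xi_i\in[1/k,1/2)$, and the sum is at least $\mathcal L/16>\Delta$. Thus $W\ge m-1$. □

## 4 Numerical Values

Table 1 evaluates (3.1) for $1\le\kappa\le100$ and $\nu_0=0.1$. This is the range spanned by the small sample study of Kabe and Kanazawa (2014). In the first three rows the two bounds coincide, so the worst case is known exactly.

Table 1: Largest possible number of decisive models for $\Delta=10$, $\Lambda=100$ and $\nu_0=0.1$.

| $N$ | $p$ | $W^*(N,p)$ |
|---|---|---|
| 30 | 5 to 8 | 4 |
| 100 | 8 to 12 | 7 |
| 1,000 | 23 to 80 | 22 |
| 10,000 | 68 to 300 | 67 or 68 |

For $\Lambda=10$, the asymptotic constant is about $1.82$ for arbitrary designs and $1.55$ for bounded designs. The relative difference is much larger for short ranges. As $\Lambda\downarrow1$, the first constant behaves like $\sqrt{\log\Lambda}$, whereas (3.6) behaves like $(\log\Lambda)/\sqrt2$.

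## 5 Conclusion and Discussion

We have measured the prior sensitivity of GBIC by the number of models that one data set can strongly support over a fixed range of prior scales. Each additional decisive model uses a fixed amount of the length $d_G$. For arbitrary designs, the total length is limited by the range alone. Under Assumptions 3.1 and 3.2, it is also limited by the curvature of the penalized residual sum of squares of the full model.

These are worst-case results, in which the data set and the number of variables change with $N$. They are compatible with consistency at a fixed true model, and they do not describe typical data. The extremal data sets involve a conflict between prior and data: the penalty $u\|b\|^2$ is a substantial part of $\lambda_R$. Such conflict can arise with ordinary-looking settings. In the consistency experiment of Kabe and Kanazawa (2014), $u\|\beta\|^2=50{,}000$ and $\sigma^2=5$, so $u\|\beta\|^2$ exceeds $N\sigma^2$ until $N=10^4$.

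The effect does not require a misspecified likelihood. In Theorems 3.3 and 3.4(ii), the response has the form $X\beta$. By (b), their conclusions hold with probability arbitrarily close to one for $y=\Gamma X\beta+\varepsilon$, once $\Gamma$ is large enough for the given $N$ and $\sigma$.

We have not found a closed form for $B(\Lambda)$ when $\Lambda>24$, although Theorem 3.2(iii) determines it to within $\log2$. The sharp constants for $p=o(\sqrt N)$ and for well-conditioned designs also remain open.

## A Derivation of Eq. (2.2)

Let $b$ attain the minimum in (2.1). Kabe and Kanazawa (2014) evaluate their criterion at $\beta=b$ and $\sigma^{-2}=\tau:=(\nu-1)/\lambda_R$. The joint posterior mode has $K+\nu-2$ in place of $\nu-1$, but we keep their definition.

Apart from constants free of $R$ and $u$, their Eqs. (2.17)–(2.19) give the following three terms. They come from the likelihood, the prior and the information determinant, respectively:

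$$-N\log\tau+\tau\|y-X_Rb\|^2,$$

$$K\log2\pi-(K+\nu_0-2)\log\tau-K\log u+\tau(u\|b\|^2+\lambda_0),$$

$$(K-2)\log\tau+\log|X_R'X_R+uI|+\log(K+\nu-2)-K\log2\pi.$$

Their sum is

$$-\nu\log\tau+\tau\lambda_R+\log|I+X_R'X_R/u|+\log(K+\nu-2).$$

Substituting $\tau=(\nu-1)/\lambda_R$ gives (2.2) up to a constant.

## B Proof of Lemma 2.1

Every tangent lies above $f$. It is therefore positive on $(0,\infty)$, with nonnegative slope and intercept, and the right side of (2.4) is at least one.

(i) Let $u_1<u_2<u_3$. Write $\ell_i$ for the tangent at $u_i$, and $d_{ij}$ for $d_f(u_i,u_j)$. Put $z(u)=(u-u_2)/\ell_2(u)$. For $i=1,3$ there is a constant $\gamma_i$ such that

$$r_i(u):=\frac{\ell_i(u)\,\ell_2(u_2)}{\ell_i(u_2)\,\ell_2(u)}=1+\gamma_iz(u),$$

because the numerator minus the denominator is affine and vanishes at $u_2$. By (2.4), $r_1(u_1)=\cosh^{-2}d_{12}$ and $r_3(u_3)=\cosh^{-2}d_{23}$. Thus

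$$\gamma_1z(u_1)=-\tanh^2d_{12},\qquad\gamma_3z(u_3)=-\tanh^2d_{23}.$$

Since $z(u_1)<0<z(u_3)$, the numbers $P=\gamma_1z(u_3)$ and $P'=\gamma_3z(u_1)$ are nonnegative. Their product is $\tanh^2d_{12}\tanh^2d_{23}$. Hence

$$\begin{aligned}\cosh^2d_{13}&=\frac{r_1(u_3)\,r_3(u_1)}{r_1(u_1)\,r_3(u_3)}=(1+P)(1+P')\cosh^2d_{12}\cosh^2d_{23}\\&\ge(1+\sqrt{PP'})^2\cosh^2d_{12}\cosh^2d_{23}=\cosh^2(d_{12}+d_{23}).\end{aligned}$$

(ii) Nonnegative slopes and intercepts give $\ell_u(v)/\ell_u(u)\le v/u$ and $\ell_v(u)/\ell_v(v)\le1$.

(iii) Taylor's formula gives $\sinh^2d_f(u,v)=(v-u)^2\{-f''(u)/f(u)+o(1)\}$ as $v-u\to0$, uniformly on $[u_-,u_+]$. The sums are therefore asymptotically Riemann sums of the stated integral. □

## C Proof of Theorem 3.2(iii)

The upper bound $B(\Lambda)\le\operatorname{arccosh}\sqrt\Lambda$ follows from the three parts of Lemma 2.1. Taking $\pi$ to be the arcsine law in (3.5) gives $f(u)=\sqrt u$, whose integral is $\frac12\log\Lambda$.

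To prove (3.6), fix $f\in\mathcal F$ and put $t=\log u$ and $\theta=uf'/f$. Let $s=w/\{w+(1-w)u\}$. Let $\mathrm E$ denote expectation over $w$ with weights proportional to the integrand of (3.5) times $\pi(dw)$. Differentiation and Jensen's inequality give

$$\theta=\mathrm Es,\qquad q:=-u^2f''/f=2\,\mathrm E\{s(1-s)\}\le2\theta(1-\theta),\qquad\frac{d\theta}{dt}=\theta(1-\theta)-q.$$

The integral to be maximized is $\int\sqrt q\,dt$, over an interval of length $2T=\log\Lambda$.

If $\theta$ equals $0$ or $1$ somewhere, then $f$ is affine and the integral vanishes. Otherwise put $x=\log\{\theta/(1-\theta)\}$, $v=-dx/dt$ and $g(x)=1/\{2\cosh(x/2)\}$. Then

$$-1\le v\le1,\qquad\sqrt q=g(x)\sqrt{1+v}.$$

For $\Lambda\le24$ we have $\cosh(T/2)\le4/3$, so $g(x)\le\frac12\le\frac43g(T)$ for all $x$. We claim that

$$g(x)\sqrt{(1+v)/2}\le g(T)+v\,\{g(x)-g(T)\}_+.\tag{C.1}$$

This is clear if $g(x)\le g(T)$. Otherwise, concavity of the square root bounds the left side by $g(x)-(1-v)g(x)/4$. The right side equals $g(x)-(1-v)\{g(x)-g(T)\}$. Since $g(x)-g(T)\le g(x)/4$, the claim follows.

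Now integrate (C.1) in $t$. Because $v\,dt=-dx$, the last term contributes at most $\int_{-T}^T\{g(x)-g(T)\}\,dx$. Therefore

$$\int\sqrt q\,dt\le\sqrt2\int_{-T}^Tg(x)\,dx=2\sqrt2\,\arcsin\tanh(T/2),$$

which is the right side of (3.6). Equality holds for $f(u)\propto u/(u+\sqrt{u_-u_+})$, since then $v=1$ and $x$ runs from $T$ to $-T$. □
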